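\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\NI}{\noindent}
\newcommand{\vsp}{\vskip 1em}
\newcommand{\ep}{\epsilon}
\newcommand{\cF}{{\cal F}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cO}{{\cal O}}
\newcommand{\cZ}{{\cal Z}}

\begin{document}
\sloppy
\begin{center}
{\Large\bf Minimax Estimation of Trend under Multiplicative\\ Stochastic Volatility: From the Kernel Rate\\ to the Parametric Rate}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vsp
\NI{\bf Abstract:} A small-noise diffusion with stochastic volatility is observed continuously or on a grid. We show that the volatility, as estimated from the same path, can be used to remove noise from an estimator of the trend. We find the order of the minimax risk as a function of the noise level $\ep$, the sampling step, and the size, regularity and correlation of the volatility fluctuations. It ranges from the kernel rate $\ep^{4\beta/(2\beta+1)}$ down to $\ep^2$. For continuous observation and an analytic volatility factor driven by the same Wiener process as the equation, an error of order $\ep$ is attainable if and only if that factor is random.
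\vsp
\NI{\bf Keywords and phrases:} Trend coefficient; Small noise; Multiplicative stochastic volatility; Leverage; Minimax rate; Discrete observations.

\section{Introduction}
Prakasa Rao (2024a) considered the equation
\begin{equation}\label{source}
dX_u=S(X_u)du+\ep\,\sigma_1(u,X_u)\sigma_2(u,Y_u)dW_u,\quad X_0=x_0,\quad 0\le u\le T,
\end{equation}
where $W$ is a Wiener process and $Y$ is an adapted process. His starting point is the case in which $Y$ is adapted to $W$ itself. Existence and uniqueness for such equations are due to Khlifa et al.\ (2016). The quantity to be estimated is the trend $S(x_t)$, where $\dot x_u=S(x_u)$. The main rate result of Prakasa Rao (2024a), Theorem 3.2 there, is the following.
\vsp
\NI{\bf Theorem 1.1:} {\it Let $\sigma_1$ have linear growth and let $\sigma_2$ be bounded. Let $S$ range over the class $\Theta_{k+1}(L)$ of uniformly bounded functions with an $L$-Lipschitz derivative of order $k+1$. Then a kernel estimator of $S(x_t)$ has mean square error $O(\ep^{4(k+1)/(2k+3)})$, uniformly for $t$ in compact subsets of $(0,T)$.}
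\vsp
A related model with a linear multiplier is treated in Prakasa Rao (2024b). For a trend of smoothness $\beta$ and constant volatility, the classical order of the risk is $\ep^{4\beta/(2\beta+1)}$ (Kutoyants (1994)). This is also the minimax order in Gaussian white noise (Ibragimov and Has'minskii (1981)). The class in Theorem 1.1 has $\beta=k+2$, and it is routine to bring the exponent there up to the classical one. Our aim is to go beyond the classical exponent.

The squared volatility can be recovered from the quadratic variation of $X$. If its fluctuations are driven by $W$, they provide a second record of the noise, which can be subtracted. This needs no observation of $Y$ and no knowledge of $\sigma_1$, $\sigma_2$ or the law of $Y$. For example, let the volatility be a regular non-degenerate It\^o process driven by $W$, and let $X$ be sampled with step $\Delta\le\ep^{2/(2\beta+1)}$. Theorems 3.1 and 3.2 show that the minimax mean square error is of exact order
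\begin{equation}\label{example}
\min\left\{\ep^{\frac{4\beta}{2\beta+1}},\ \ep^2+(\ep^2\Delta)^{\frac{2\beta}{2\beta+3}}\right\}.
\end{equation}
This is smaller than the classical order as soon as $\Delta=o(\ep^{4/(2\beta+1)})$, and it is the parametric order $\ep^2$ when $\Delta\le\ep^{3/\beta}$. The same theorems cover partial correlation and weak or irregular fluctuations, and they include every model allowed in Theorem 1.1. Theorem 3.3 dispenses with non-degeneracy for analytic models and gives the limit of the normalized error.

Several ingredients come from earlier work. Reducing noise with a correlated covariate is the method of control variates; Hansen (1995) uses it for unit root tests. The covariation of a process with its own volatility, known as leverage, is estimated by Wang and Mykland (2014) and Kalnina and Xiu (2017). Data-driven local smoothing with random rates appears in Spokoiny (2000) and Delattre and Ga\"{\i}ffas (2011). Condition $(A_2)$ below is a one-point version of the notion of a controlled path (Gubinelli (2004)). For local polynomials and two-point lower bounds see Tsybakov (2009). The proof of Lemma 4.4 adapts ideas familiar from Nagano (1966) and Norris (1986). We know of no earlier result in which the volatility improves the rate of estimation in (\ref{source}).

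\section{Preliminaries}
Let $(W,B)$ be a two-dimensional Wiener process with respect to a filtration $\{\cF_u\}$ satisfying the usual conditions. We work with the equation
\begin{equation}\label{model}
dX_u=S(X_u)du+\ep\,\sigma_u\,dW_u,\quad X_0=x_0,\quad 0\le u\le T,
\end{equation}
where $0<\ep\le1$. The process $\sigma$ is progressively measurable and unknown, and it may depend on $S$ and $\ep$.

Let $\beta\ge1$ and let $\ell$ be the largest integer strictly smaller than $\beta$. The class $\Sigma(\beta,L)$ consists of the functions $S$ such that
$$|S(x)|\le L,\qquad |S^{(\ell)}(x)-S^{(\ell)}(y)|\le L|x-y|^{\beta-\ell},\qquad x,y\in R.$$
By interpolation, their derivatives up to order $\ell$ are uniformly bounded, and they are uniformly Lipschitz. Note that $\Theta_{k+1}(L)\subset\Sigma(k+2,L')$ for some $L'$.

Fix $t\in(0,T)$, $\gamma\in[0,1]$ and finite constants $K_p$, $p\ge2$. Write $\|\cdot\|_p$ for the norm of $L^p(P)$. We use the following conditions.
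\vsp
\NI$(A_1)$: $\|\sigma_u\|_p\le K_p$ for all $p\ge2$ and $0\le u\le T$.
\vsp
\NI$(A_2)$: There are $\cF_t$-measurable random variables $a,b$ such that, for all $p\ge2$ and $t\le u\le T$, we have $\|a\|_p\le K_p$, $\|b\|_p\le K_p$ and
$$\|\sigma_u-\sigma_t-a(W_u-W_t)-b(B_u-B_t)\|_p\le K_p(u-t)^\gamma .$$

\NI{\bf Remarks 2.1:} Under the hypotheses of Theorem 1.1, the Burkholder--Davis--Gundy (BDG) and Gronwall inequalities bound all moments of $\sup_u|X_u|$. Hence $(A_1)$ holds. So does $(A_2)$ with $\gamma=0$, $a=1$, $b=0$ and suitable $K_p$.

Suppose in addition that $\sigma_1,\sigma_2$ have bounded first and second derivatives, and that $dY=V_0(Y)du+V_1(Y)(\rho\,dW+\sqrt{1-\rho^2}\,dB)$ with Lipschitz $V_0,V_1$ and constant $Y_0$. Taylor's formula then gives $(A_2)$ with $\gamma=1$ and
\begin{equation}\label{ab}
a=\rho a_0+\ep a_1,\quad b=\sqrt{1-\rho^2}\,a_0,\quad a_0=\sigma_1V_1\partial_y\sigma_2,\quad a_1=\sigma_1\sigma_2^2\partial_x\sigma_1,
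\end{equation}
all evaluated at time $t$. In particular $b=0$ when $Y$ is driven by $W$.
\vsp
The letter $C$ stands for constants depending only on $\beta,L,T,\gamma$, the $K_p$, the numbers $m,q$ of Section 3 and the order of the moment in question. We write $U=\cO(r)$ if $\|U\|_p\le Cr$ for every $p<\infty$. We take $\ep$ below a threshold which may also depend on $\min(t,T-t)$. Put $M_u=\int_0^u\sigma_sdW_s$ and $D_u=\int_0^u(S(X_s)-S(x_s))ds$, so that
\begin{equation}\label{dec}
X=x+\ep M+D.
\end{equation}

\NI{\bf Lemma 2.1:} {\it Let $S\in\Sigma(\beta,L)$ and assume $(A_1)$.

(a) $\sup_u|X_u-x_u|=\cO(\ep)$ and $D_u-D_s=\cO(\ep|u-s|)$.

(b) If $T_s$ is the Taylor polynomial of $x$ at $s$ of degree $\ell+1$, then $|x_u-T_s(u)|\le C|u-s|^{\beta+1}$.

(c) If $(A_2)$ holds with $\gamma>1/2$, then for $u\ge t$}
\begin{align*}
M_u-M_t&=\sigma_t(W_u-W_t)+\cO(u-t),\\
\sigma_u^2&=\sigma_t^2+2\sigma_t\{a(W_u-W_t)+b(B_u-B_t)\}+\cO((u-t)^\gamma).
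\end{align*}

\NI{\bf Proof of (a):} Gronwall's lemma gives $\sup|X-x|\le C\ep\sup|M|$, and $\sup|M|=\cO(1)$ by the BDG inequality. The bound for $D$ follows because $S$ is Lipschitz.
\vsp
\NI{\bf Proof of (b):} The derivative $x_u^{(\ell+1)}$ is a polynomial in $S(x_u),\dots,S^{(\ell)}(x_u)$. These functions of $u$ are bounded and H\"older continuous of order $\beta-\ell$. Now apply Taylor's formula.
\vsp
\NI{\bf Proof of (c):} Condition $(A_2)$ gives $\sigma_u-\sigma_t=\cO((u-t)^{1/2})$. The first relation follows from the BDG inequality. The second follows from $\sigma_u^2-\sigma_t^2=2\sigma_t(\sigma_u-\sigma_t)+(\sigma_u-\sigma_t)^2$.

\section{Main Results}
Put $h_0=\ep^{2/(2\beta+1)}$ and let $0\le\Delta\le h_0$. We observe $X$ at the multiples of $\Delta$ in $[0,T]$. The value $\Delta=0$ means that the whole path is observed. For $0<\delta\le1$ and $\kappa\ge0$ define
$$h_1=(\ep\kappa)^{\frac2{2\beta+1}},\qquad h_2=\Big(\frac\ep\delta\Big)^{\frac1{\beta+1-\gamma}},\qquad h_3=\Big(\frac{\ep^2\Delta}{\delta^2}\Big)^{\frac1{2\beta+3}},$$
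\begin{equation}\label{phi}
\varphi(\delta,\kappa)=\min\{h_0,\ \max(h_1,h_2,h_3)\}.
\end{equation}
Since $h_2\ge\ep^{1/\beta}$ and $\ep^2\ge\Delta^{2\beta+1}$, we have
\begin{equation}\label{range}
\max(\Delta,\ep^{1/\beta})\le\varphi(\delta,\kappa)\le h_0 .
\end{equation}

We now construct the estimator. If $\Delta=0$, let $v_u=\ep^{-2}d\langle X\rangle_u/du$, which equals $\sigma_u^2$ for almost every $u$. If $\Delta>0$, let $\nabla f_u=f_{u+\Delta}-f_u$ and, at observation times $u$, let
$$v_u=\frac{(\nabla^{\ell+2}X_u)^2}{c_\ell\,\ep^2\Delta},\qquad c_\ell=\binom{2\ell+2}{\ell+1}.$$
Let $\cH$ be the set of numbers in $[\ep^{1/\beta},2h_0]$ of the form $2^j\Delta$ with an integer $j\ge0$ (of the form $2^{-j}$ if $\Delta=0$). Fix $q>2$ and an integer $m>\ell+3+4q/(q-2)$. Let $t'$ be the first observation time not smaller than $t$.

For $h\in\cH$ and a function $f$, let $\bar f\in R^m$ be the vector whose $j$-th entry is the average of $f$ over the observation times in the block $(t'+(j-1)h,\,t'+jh]$. When $\Delta=0$ this is the Lebesgue average. For a polynomial $P$ of degree at most $\ell+1$ and $\theta\in R$, put
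\begin{equation}\label{crit}
J_h(P,\theta)=h^{2\beta}+\frac{|\bar X-\bar P-\theta\bar v|^2+\theta^2\eta_h^2}{h^2},\qquad \eta_h=h^\gamma+\sqrt{\Delta/h}.
\end{equation}
This is a strictly convex quadratic function, by (\ref{poly}) below. Let $(P_h,\theta_h)$ be its minimizer and $J_h$ its minimum. Let $\hat h$ be the largest minimizer of $J_h/h^\beta$ over $\cH$, and define
\begin{equation}\label{est}
\widehat S_t=P_{\hat h}'(t).
\end{equation}
We write $\widehat S^0_t$ for the ordinary local polynomial estimator, obtained by fixing $\theta=0$ and $h=\max\cH$.
\vsp
\NI{\bf Theorem 3.1:} {\it Let $S\in\Sigma(\beta,L)$ and assume $(A_1)$.

(i) We have $\widehat S_t^0-S(x_t)=\cO(h_0^\beta)$.

(ii) Assume also $(A_2)$ with $\gamma>1/2$. Put $H=\varphi(\min(|a|,1),|b/a|)$ if $a\ne0$, and $H=h_0$ if $a=0$. Then}
\begin{equation}\label{upper}
\|\widehat S_t-S(x_t)\|_2\le C\|H^\beta\|_q .
\end{equation}

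Part (i) is the classical bound, and it already implies the rate in Theorem 1.1. Part (ii) assumes no lower bound on $\sigma$ or $|a|$, and its right side never exceeds $Ch_0^\beta$.

For $0<\delta\le1$ and $0\le\kappa\le1$, let $\cM(\gamma,\delta,\kappa)$ be the class of models (\ref{model}) with $S\in\Sigma(\beta,L)$ which satisfy $(A_1)$, $(A_2)$ and
$$\|\delta/a\|_4\le K_4,\qquad |b|\le\kappa|a|.$$
Thus $\delta$ measures how strongly the volatility responds to $W$, and $\kappa$ bounds the relative size of its response to independent noise.
\vsp
\NI{\bf Theorem 3.2:} {\it Let $\beta\ge1$ and $0\le\gamma\le1$. Suppose that each $K_p$ is large enough in terms of $p,\beta,L,T,\gamma$. Then, for small $\ep$ and all $\delta\in(0,1]$, $\kappa\in[0,1]$, $\Delta\in[0,h_0]$,
\begin{equation}\label{minimax}
C^{-1}\varphi(\delta,\kappa)^{2\beta}\le\inf_{S^*_t}\ \sup_{\cM(\gamma,\delta,\kappa)}E|S^*_t-S(x_t)|^2\le C\varphi(\delta,\kappa)^{2\beta},
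\end{equation}
where the infimum is over all estimators. The upper bound is attained by $\widehat S_t$ with $q=4$ if $\gamma>1/2$, and by $\widehat S^0_t$ if $\gamma\le1/2$. Neither estimator depends on $\delta,\kappa,L$ or the $K_p$.

The lower bound already holds for the models (\ref{source}) in this class which have $\sigma_1=1$, $1/2\le\sigma_2\le3/2$ and $Y$ continuous. If $\kappa=0$, we may also require $Y$ to be adapted to $W$.}
\vsp
The choice $\gamma=\delta=1$, $\kappa=0$ gives (\ref{example}). The choice $\gamma=0$ shows that some condition on the volatility is needed to improve on the classical order.

It may happen that $a=0$ although the volatility is random, for instance when $\sigma_1=1$ and $Y_u=\int_0^uW_sds$. Our last theorem covers such cases under continuous observation. The symbol $\circ$ denotes Stratonovich integration.
\vsp
\NI$(A_3)$: The model is (\ref{source}). The function $\sigma_1$ is positive, $C^\infty$ and of linear growth. The function $\sigma_2$ is positive, bounded and real analytic on $R\times R^d$. The process $Y$ is a non-exploding solution in $R^d$ of
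$$dY_u=V_0(u,Y_u)du+V_1(u,Y_u)\circ dW_u,\qquad Y_0=y_0,$$
with real analytic $V_0,V_1$. None of $\sigma_1,\sigma_2,V_0,V_1,y_0$ depends on $\ep$ or $S$.
\vsp
Start from $Z^0_u=\frac12\log v_u$ and define recursively
\begin{equation}\label{rec}
A^j_u=\frac{d\langle Z^j,X\rangle_u}{d\langle X\rangle_u},\qquad Z_u^{j+1}=\frac d{du}\Big(Z^j_u-\int_0^uA_s^j\circ dX_s\Big).
\end{equation}
Brackets and integrals are taken as limits of Riemann sums along dyadic partitions, so these are functionals of the path of $X$ alone. At the first $j$ with $|A_t^j|>\ep^{-1/2}$, stop and set
$$\widetilde S_t=-Z^{j+1}_t/A^j_t .$$
Set $\widetilde S_t=0$ if a required limit does not exist or the recursion never stops.

Write $f_i=\log\sigma_i$, $\cL_0=\partial_u+\sum_iV_0^i\partial_{y_i}$, $\cL_1=\sum_iV_1^i\partial_{y_i}$ and $\sigma^0_u=\sigma_1(u,x_u)\sigma_2(u,Y_u)$.
\vsp
\NI{\bf Theorem 3.3:} {\it Let $\Delta=0$ and assume $(A_3)$.

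(i) Suppose that the process $\sigma_2(u,Y_u)$, $0\le u\le T$, is non-random. Then no estimator of $S(x_t)$ has error $o_P(h_0^\beta)$ uniformly over $\Sigma(\beta,L)$.

(ii) Suppose that this process is random. Then there is a smallest $n\ge0$ for which the process $\cL_1\cL_0^nf_2(u,Y_u)$ is not almost surely identically zero. For almost every $t$,
$$\widetilde S_t-S(x_t)=O_P(\ep)\quad\mbox{as }\ep\to0,\quad\mbox{uniformly over }S\in\Sigma(1,L).$$
If $S$ is also continuously differentiable, then $\ep^{-1}(\widetilde S_t-S(x_t))$ converges in probability to
\begin{multline}\label{limit}
S'(x_t)\int_0^te^{\int_u^tS'(x_s)ds}\sigma_u^0\,dW_u\\
-\sigma^0_t\left(\frac{\cL_1f_2}2+\frac{\partial_u^{n+1}f_1+S(x_t)\partial_x\partial_u^nf_1+\cL_0^{n+1}f_2}{\cL_1\cL_0^nf_2}\right).
\end{multline}
Here the derivatives of $f_1$ are evaluated at $(t,x_t)$ and those of $f_2$ at $(t,Y_t)$.}

\section{Proofs of Theorems}
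Theorem 3.1 rests on three lemmas. Put $P^*=T_t+X_t-x_t$, so that $(P^*)'(t)=S(x_t)$. For $h\in\cH$, let $\xi$ and $\xi'$ be the vectors of block averages of $h^{-1/2}(W-W_t)$ and $h^{-1/2}(B-B_t)$.
\vsp
\NI{\bf Lemma 4.1:} {\it Under the conditions of Theorem 3.1(ii), for $h\in\cH$,}
\begin{align}
\bar X&=\overline{P^*}+\ep\sigma_t\sqrt h\,\xi+r_h,& r_h&=\cO(h^{\beta+1}),\label{Xbar}\\
\bar v&=\sigma_t^2(1,\dots,1)+2\sigma_t\sqrt h\,(a\xi+b\xi')+r_h',& r'_h&=\cO(\eta_h).\label{vbar}
\end{align}

\NI{\bf Proof:} By (\ref{dec}),
\begin{equation}\label{XP}
X_u-P^*(u)=(x_u-T_t(u))+(D_u-D_t)+\ep(M_u-M_t).
\end{equation}
Since $\ep\le h^\beta$, Lemma 2.1 gives (\ref{Xbar}). It also gives (\ref{vbar}) when $\Delta=0$.

Let $\Delta>0$. The difference $\nabla^{\ell+2}M_u$ is a combination of $\ell+2$ consecutive increments of $M$ with coefficients $\pm\binom{\ell+1}{i}$, whose squares add up to $c_\ell$. Hence
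$$\zeta_u:=(c_\ell\Delta)^{-1/2}\nabla^{\ell+2}M_u=\int w_u(s)\sigma_sdW_s=\cO(1),$$
where $w_u$ is non-random, vanishes outside $[u,u+(\ell+2)\Delta]$, and satisfies $\int w_u^2=1$. The operator $\nabla^{\ell+2}$ annihilates $T_u$. By Lemma 2.1(a),(b) and $h\le2h_0$,
$$\frac{\nabla^{\ell+2}(x+D)_u}{\ep\sqrt\Delta}=\cO\big((\Delta/h_0)^{\beta+1/2}+\sqrt\Delta\big)=\cO(\sqrt{\Delta/h}).$$
As $\Delta\le h$, it follows that $v_u=\zeta_u^2+\cO(\sqrt{\Delta/h})$.

The variable $\zeta_u^2-\int w_u^2\sigma^2$ is $\cO(1)$, is $\cF_{u+(\ell+2)\Delta}$-measurable, and has conditional mean zero given $\cF_u$. Split the $h/\Delta$ observation times of a block into residue classes modulo $(\ell+2)\Delta$. Within each class these variables are martingale differences. By Burkholder's inequality their block average is $\cO(\sqrt{\Delta/h})$. Finally, Lemma 2.1(c) gives
$$\int w_u^2\sigma^2=\sigma_t^2+2\sigma_t\{a(W_u-W_t)+b(B_u-B_t)\}+\cO(h^\gamma+\sqrt\Delta).$$
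Averaging over each block proves (\ref{vbar}).
\vsp
\NI{\bf Lemma 4.2:} {\it For $h\in\cH$ there is a random variable $\Gamma_h$, with $\|\Gamma_h\|_p\le C$ for every $p<m-\ell-3$, such that almost surely
$$h|R'(t)|\le\Gamma_h|\bar R+\alpha\xi+\alpha'\xi'|$$
for all real $\alpha,\alpha'$ and all polynomials $R$ of degree at most $\ell+1$.}
\vsp
\NI{\bf Proof:} Put $r(y)=R(t+hy)$. There is a probability measure $\nu$ on $[-1,1]$, the same for all $j$, with $\bar R_j=\int r(j+y)\nu(dy)$. In the monomial basis, the map $r\mapsto\int r(\cdot+y)\nu(dy)$ is triangular with unit diagonal and bounded entries. Its inverse is therefore bounded. Since $m\ge\ell+2$, interpolation at $1,\dots,m$ gives
\begin{equation}\label{poly}
\max_{0\le i\le\ell+1}h^i|R^{(i)}(t)|\le C|\bar R|.
\end{equation}

The vectors $\xi,\xi'$ are independent and Gaussian with the same law, and their entries have variance at most $m+1$. Given the past up to the left end of the $j$-th block, $\xi_j$ has variance $N^{-3}\sum_{i=1}^Ni^2\ge1/3$, where $N=h/\Delta$. This variance is $1/3$ if $\Delta=0$. So the covariance matrix has determinant at least $3^{-m}$, and its eigenvalues lie in $[C^{-1},C]$. Consequently the projection of $\xi$ or $\xi'$ on any fixed subspace has a density bounded by $C$.

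Let $\Pi$ be the projection on the orthogonal complement of the space of vectors $\bar R$. This complement has dimension $m-\ell-2$. Let $d_1=|\Pi\xi|$, and let $d_2$ be the distance from $\Pi\xi'$ to the line spanned by $\Pi\xi$. Conditioning on $\xi$ and using the density bound, we get $E(d_1d_2)^{-p}\le C$ for $p<m-\ell-3$.

The two singular values of the matrix $(\Pi\xi,\Pi\xi')$ have product $d_1d_2$, and the larger is at most $|\xi|+|\xi'|$. Apply $\Pi$ to $z=\bar R+\alpha\xi+\alpha'\xi'$. This gives $|(\alpha,\alpha')|\le|z|(|\xi|+|\xi'|)/(d_1d_2)$, and hence
$$|\bar R|\le|z|\Big(1+\frac{(|\xi|+|\xi'|)^2}{d_1d_2}\Big).$$
The lemma follows from (\ref{poly}) and H\"older's inequality.
\vsp
\NI{\bf Lemma 4.3:} {\it Let $1\le r<r'$ and $0<1/p<1/r-1/r'$. Suppose that $U_h\ge0$ and $\|U_h\|_p\le C$ for $h\in\cH$. Then every random variable $\tau$ with values in $\cH$ satisfies $\|U_\tau\tau^\beta\|_r\le C\|\tau^\beta\|_{r'}$.}
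\vsp
\NI{\bf Proof:} Put $z_h=h^\beta/\|\tau^\beta\|_{r'}$, and choose $0<\lambda<1$ with $1/p+(1+\lambda)/r'\le1/r$. The numbers $z_h$ form a geometric progression with ratio $2^\beta$. Hence $U=\sum_hU_h\min(z_h,z_h^{-1})^\lambda$ satisfies $\|U\|_p\le C$. Since $U_\tau z_\tau\le U(1+z_\tau^{1+\lambda})$ and $\|z_\tau\|_{r'}=1$, H\"older's inequality completes the proof.
\vsp
\NI{\bf Proof of Theorem 3.1:} (i) Here $h_0\le h\le2h_0$. If $P$ is the fitted polynomial, then $\overline{P-P^*}$ is an orthogonal projection of $\bar X-\overline{P^*}$. The latter vector is $\cO(h^{\beta+1}+\ep\sqrt h)=\cO(h^{\beta+1})$, by (\ref{XP}), Lemma 2.1(a),(b) and the BDG inequality. Now use (\ref{poly}).

(ii) For any $(P,\theta)$ put $R=P^*-P-\theta\sigma_t^2$. Then $R'(t)=S(x_t)-P'(t)$, and Lemma 4.1 gives
\begin{equation}\label{res}
\bar X-\bar P-\theta\bar v=\bar R+\sigma_t\sqrt h\{(\ep-2\theta a)\xi-2\theta b\xi'\}+r_h-\theta r_h'.
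\end{equation}
Each of $h^{\beta+1}$, $|\theta|\eta_h$ and the norm of the left side is at most $hJ_h(P,\theta)^{1/2}$. Lemma 4.2 holds for all coefficients at once, so we may apply it at $(P_h,\theta_h)$. We obtain
\begin{equation}\label{self}
|P_h'(t)-S(x_t)|^2\le U_hJ_h,\qquad U_h=\Gamma_h^2\Big(1+\frac{|r_h|}{h^{\beta+1}}+\frac{|r'_h|}{\eta_h}\Big)^2.
\end{equation}
By the choice of $m$, there are $r\in(2,q)$ and $p$ with $2r/(r-2)<p<(m-\ell-3)/2$. For this $p$ we have $\|U_h\|_p\le C$.

Let $Q=\min_hJ_h/h^\beta$. Then $J_{\hat h}=\hat h^\beta Q$. Also $\hat h^\beta\le Q$, because $J_h\ge h^{2\beta}$. By (\ref{self}), the Cauchy--Schwarz inequality and Lemma 4.3,
\begin{equation}\label{Q}
E|\widehat S_t-S(x_t)|^2\le\|U_{\hat h}\hat h^\beta\|_2\|Q\|_2\le C\|Q\|_r^2.
\end{equation}

To bound $Q$, take $P=P^*-\theta\sigma_t^2$ in (\ref{res}), so that $R=0$. For every $\theta$ this gives
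\begin{equation}\label{oracle}
hJ_h^{1/2}\le\Xi_h\big\{h^{\beta+1}+\sqrt h\,|\ep-2\theta a|+\sqrt h\,|\theta b|+|\theta|\eta_h\big\},
\end{equation}
where $\Xi_h=1+2|\sigma_t|(|\xi|+|\xi'|)+|r_h|/h^{\beta+1}+|r_h'|/\eta_h=\cO(1)$.

Consider the event $\{H\le h\}$. If $H=h_0$, take $\theta=0$ and use $\ep\sqrt h\le h^{\beta+1}$. If $H<h_0$, take $\theta=\ep/(2a)$. The definitions of $h_1,h_2,h_3$ then give, respectively,
$$\ep\sqrt h\,|b/a|\le h^{\beta+1},\qquad \ep h^\gamma/|a|\le h^{\beta+1},\qquad \ep\sqrt{\Delta/h}\,/|a|\le h^{\beta+1}.$$
In both cases $J_h\le9\Xi_h^2h^{2\beta}$. By (\ref{range}) there is a random $\tau\in\cH$ with $H\le\tau<2H$. Thus $Q\le9\Xi_\tau^2\tau^\beta$, and Lemma 4.3 gives $\|Q\|_r\le C\|H^\beta\|_q$. Together with (\ref{Q}) this proves (\ref{upper}).
\vsp
\NI{\bf Remarks 4.1:} (a) In example (\ref{ab}), let $|\rho|=1$ and $\Delta=0$. Since $|a_0|\le|a|+\ep|a_1|$,
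$$H^\beta\le\ep+\min(1,\ep/|a|)\le\ep+\ep(1+|a_1|)/|a_0|.$$
So the mean square error is $O(\ep^2)$ whenever $1/a_0$ is bounded in $L^{q'}$ for some $q'>q$.

(b) The estimator can be protected against a failure of $(A_2)$. Fix $\lambda>0$ and project $\widehat S_t$ on the interval with centre $\widehat S_t^0$ and radius $\ep^{-\lambda}h_0^\beta$. Under $(A_1)$ alone the error is then $\cO(\ep^{-\lambda}h_0^\beta)$, which for small $\lambda$ still improves on Theorem 1.1. The projection increases the error by at most the distance from $S(x_t)$ to the interval. By Theorem 3.1(i) and Markov's inequality this distance is $\cO(\ep)$. Since $H^\beta\ge\ep$, the bound (\ref{upper}) is preserved.
\vsp
\NI{\bf Proof of Theorem 3.2:} If $\gamma\le1/2$, then $h_2\ge h_0$ and the upper bound is Theorem 3.1(i). Let $\gamma>1/2$. The powers of $1/\delta$ in $h_2^\beta$ and $h_3^\beta$ are at most one. Hence $H^\beta\le\varphi(\delta,\kappa)^\beta\max(1,\delta/|a|)$, and the upper bound follows from (\ref{upper}).

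For the lower bound put $h=\varphi(\delta,\kappa)$. Let $c\in(0,1/4]$ be a small constant, to be fixed at the end. Until then $C$ depends neither on $c$ nor on the $K_p$.
\vsp
\NI{\it The two trends.} Let $\mu=L/2$, $S_0=\mu$ and $x^0_u=x_0+\mu u$. Choose a smooth $\psi$ with compact support in $(-1,1)$ and $\psi'(0)=1$. Put $\chi(z)=\mu z+ch^\beta\psi(z)$. For small $c$ we have $\chi'\ge\mu/2$, and each derivative of $\chi^{-1}$ is bounded uniformly in $h$ and $c$. Define $S_1=S_0+g$, where
$$g(x^0_t+hy)=ch^\beta\psi'(\chi^{-1}(y)).$$
Then $|g|\le Cch^\beta$, $|g'|\le Cc$, and $g^{(\ell)}$ has H\"older constant of order $\beta-\ell$ at most $Cc$. So $S_1\in\Sigma(\beta,L)$ for small $c$. For $h\le t$, differentiation shows that the trajectory of $S_1$ started at $x_0$ is
$$x_u^1=x_u^0+ch^{\beta+1}\psi((u-t)/h).$$
Therefore
\begin{equation}\label{sep}
S_1(x^1_t)-S_0(x_t^0)=ch^\beta .
\end{equation}

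Let $\tau$ be the total time which $X$ spends in the support of $g$. This support lies within distance $\mu h$ of $x^0_t$, so $\tau\le2h+2\sup|X-x^0|/\mu$. For either trend and any volatility bounded by $3/2$, Lemma 2.1(a) and $\ep\le h$ give
\begin{equation}\label{occ}
\tau=\cO(h).
\end{equation}

\NI{\it The volatilities.} Let $G(y)=1+c\arctan y$, which lies in $[1/2,3/2]$. Every model below has $\sigma_u=G(\delta Y_u)$. In terms of the Wiener processes of that model, $Y$ will have the form
\begin{equation}\label{Y}
Y=W+\kappa'B+\Lambda,\qquad \delta(\Lambda_u-\Lambda_s)=\cO(|u-s|^\gamma),
\end{equation}
with $\kappa'\in\{0,\kappa\}$ and $\Lambda_0=0$.

Put $a=\delta G'(\delta Y_t)$, $b=\kappa'a$ and $N=W_u-W_t+\kappa'(B_u-B_t)$. Taylor's formula gives
$$|\sigma_u-\sigma_t-aN|\le\delta|\Lambda_u-\Lambda_t|+N^2.$$
Moreover $\delta/a=(1+\delta^2Y_t^2)/c=\cO(1/c)$. So such a model belongs to $\cM(\gamma,\delta,\kappa)$ once $c$ is fixed and the $K_p$ are large enough.

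At least one of the inequalities $h\le h_1$, $h\le h_2$, $h\le h_3$ holds. In each case we construct two models, with trends $S_0$ and $S_1$, whose observations are within $Cc$ in total variation. By Pinsker's inequality it suffices to bound Kullback--Leibler divergences, denoted by $K(\cdot,\cdot)$, by $Cc^2$.
\vsp
\NI{\it Case 1: $h\le h_1$.} Here $\kappa>0$. Under $P_0$ let $Y=W+\kappa B$ and $X=x^0+\ep\int\sigma dW$. The process $\lambda_u=g(X_u)/(\ep\sigma_u)$ is bounded. By Girsanov's theorem there is a measure $P_1$ under which $W^1=W-\int\lambda\,du$ and $B^1=B+\kappa^{-1}\int\lambda\,du$ are independent Wiener processes. Then $dX=S_1(X)du+\ep\sigma dW^1$ and $Y=W^1+\kappa B^1$. Both models satisfy (\ref{Y}) with $\Lambda=0$. By (\ref{occ}),
$$K(P_0,P_1)=\frac{1+\kappa^{-2}}2E_0\int_0^T\lambda_u^2du\le\frac{Cc^2h^{2\beta+1}}{\ep^2\kappa^2}\le Cc^2.$$

\NI{\it Case 2: $h\le h_2$.} Proceed as in Case 1, but with $Y=W$ and with no shift of $B$. Since $h\le h_0$, we have $K(P_0,P_1)\le Cc^2h^{2\beta+1}/\ep^2\le Cc^2$. Under $P_1$ we have $Y=W^1+\Lambda$ with $\Lambda=\int\lambda\,du$. The inequality $h\le h_2$ says that $\delta h^\beta/\ep\le h^{\gamma-1}$. So (\ref{occ}) gives
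$$\delta\|\Lambda_u-\Lambda_s\|_p\le Ch^{\gamma-1}\min(|u-s|,h)\le C|u-s|^\gamma,$$
which is (\ref{Y}). The pair $(X,Y)$ solves an equation with Lipschitz coefficients driven by $W^1$, so $Y$ is adapted to $W^1$.
\vsp
\NI{\it Case 3: $h\le h_3$.} Here $\Delta>0$. Let $Y$ be a Wiener process under a measure $P_*$. For $j=0,1$ put
$$F(y)=\int_0^yG(\delta z)dz,\qquad X_u^j=x_u^j+\ep F(Y_u),$$
$$\lambda_j(u,y)=\frac{\ep^{-1}\{S_j(x^j_u+\ep F(y))-S_j(x_u^j)\}-\frac12\delta G'(\delta y)}{G(\delta y)}.$$
For fixed $\ep$ the function $\lambda_j$ is bounded and Lipschitz in $y$. Let $P_j$ be the Girsanov measure under which $W^j=Y-\int\lambda_j(u,Y_u)du$ is a Wiener process. Then $Y$ is adapted to $W^j$, and It\^o's formula gives
$$dX^j=S_j(X^j)du+\ep G(\delta Y)dW^j.$$
We have $|\lambda_j(u,y)|\le Cc(1+|y|)$, so $\sup|Y|=\cO(1)$ under $P_j$ by Gronwall's lemma. This yields (\ref{Y}) and $K(P_j,P_*)\le Cc^2$. By the triangle inequality for total variation, it remains to compare the sampled values of $X^0$ and $X^1$ under $P_*$.

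Write $y_i=Y_{i\Delta}$ and
$$e_i=(x^1_{i\Delta}-x^0_{i\Delta})/\ep,\qquad d_i(y)=F^{-1}(F(y)+e_i)-y,$$
so that $e_0=0$ and $d_0=0$. Apply the bijection $z\mapsto F^{-1}((z-x^0_{i\Delta})/\ep)$ to the $i$-th observation. The two samples become $(y_i)$ and $(y_i+d_i(y_i))$. Since $F'\ge1/2$, we have $|d_i|\le2|e_i|$ and $|d_i-d_{i-1}|\le2|e_i-e_{i-1}|$. Also
$$1+d_i'(y)=\frac{G(\delta y)}{G(\delta y+\delta d_i(y))}\ge\frac13,\qquad |d_i'|\le2c\delta\sup|d_i|\le\delta|e_i|.$$
Put $\omega_i=d_i(y_i)-d_{i-1}(y_{i-1})$. By a change of variables in the Gaussian density of $(y_i)$, the divergence of the law of the second sample from that of the first is
$$\sum_{i\ge1}E_*\Big[\frac{\omega_i^2}{2\Delta}+\frac{\omega_i(y_i-y_{i-1})}\Delta-\log(1+d_i'(y_i))\Big].$$
Gaussian integration by parts shows that the middle term has expectation $E_*d_i'(y_i)$. Further, $z-\log(1+z)\le Cz^2$ for $z\ge-2/3$, and $E_*\omega_i^2\le2\delta^2e_i^2\Delta+8(e_i-e_{i-1})^2$. The divergence is therefore at most
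$$C\sum_i\frac{(e_i-e_{i-1})^2}\Delta+C\delta^2\sum_ie_i^2\le Cc^2\Big(\frac{h^{2\beta+1}}{\ep^2}+\frac{\delta^2h^{2\beta+3}}{\ep^2\Delta}\Big)\le Cc^2.$$
Here the first sum was bounded by $\ep^{-2}\int(\dot x^1-\dot x^0)^2du$. The second has at most $3h/\Delta$ non-zero terms, because $h\ge\Delta$. The last inequality uses $h\le h_0$ and $h\le h_3$.
\vsp
Now fix $c$ so small that the total variation distance is at most $1/2$ in all three cases. By (\ref{sep}), any estimator has error at least $ch^\beta/2$ with probability at least $1/4$ in one of the two models. Its maximal risk is thus at least $c^2h^{2\beta}/16$, and (\ref{minimax}) follows.
\vsp
For Theorem 3.3 we need one more lemma. If $\psi$ is a function on $R\times R^d$, we write $\psi_u=\psi(u,Y_u)$.
\vsp
\NI{\bf Lemma 4.4:} {\it Assume $(A_3)$ and let $\phi$ be real analytic. Then either $\phi_u=0$ for all $u$ almost surely, or $P(\phi_t=0)=0$ for almost every $t$.}
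\vsp
\NI{\bf Proof:} Let $\cZ$ be the common zero set of $\phi$ and all the functions $\cL_{i_1}\cdots\cL_{i_k}\phi$. The ring of germs of real analytic functions at a point is Noetherian (Narasimhan (1966)). So, at any point, finitely many of these functions generate the same ideal as all of them. Collect these finitely many functions in a vector $\Phi$. On a ball around the point we have $\cL_i\Phi=N_i\Phi$ for $i=0,1$, with matrices $N_i$ analytic near the closed ball. In particular $\cZ=\{\Phi=0\}$ in that ball.

While $(u,Y_u)$ stays in the ball, $\Phi_u$ solves a homogeneous linear It\^o equation with bounded coefficients. The fundamental matrix of such an equation is invertible, so $\Phi_u$ can neither reach zero nor leave it. Use a countable cover by such balls, and rational starting times. It follows that the indicator of $\{(u,Y_u)\in\cZ\}$ is almost surely locally constant in $u$, and hence constant. If $(0,y_0)\in\cZ$, the first alternative holds. Otherwise $(u,Y_u)$ almost surely never meets $\cZ$.

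It now suffices to show that, for every smooth $\psi$,
\begin{equation}\label{zero}
(\cL_1\psi)_u=(\cL_0\psi)_u=0\quad\mbox{$du\otimes dP$-almost everywhere on }\{\psi_u=0\}.
\end{equation}
Indeed, iterating (\ref{zero}) shows that $(u,Y_u)\in\cZ$ almost everywhere on $\{\phi_u=0\}$, so this set is null.

By continuity of translations in $L^1$, the $du\otimes dP$-measure of $\{\psi_u=0,\ \psi_{u+s}\ne0\}$ tends to zero as $s\downarrow0$. For fixed $u$, put $w=W_{u+s}-W_u$. The stochastic Taylor formula reads
\begin{equation}\label{taylor}
\psi_{u+s}=\psi_u+(\cL_1\psi)_uw+\tfrac12(\cL_1^2\psi)_uw^2+(\cL_0\psi)_us+o_P(s).
\end{equation}
Dividing by $\sqrt s$, we see that $P(\psi_u=\psi_{u+s}=0,\ (\cL_1\psi)_u\ne0)\to0$. These two limits and dominated convergence show that $\{\psi_u=0,\ (\cL_1\psi)_u\ne0\}$ is null. Applying this to $\cL_1\psi$, we also get $(\cL_1^2\psi)_u=0$ almost everywhere on $\{\psi_u=0\}$. On the event where $\psi_u$, $(\cL_1\psi)_u$ and $(\cL_1^2\psi)_u$ all vanish, (\ref{taylor}) gives $\psi_{u+s}/s\to(\cL_0\psi)_u$ in probability. The same argument then proves the rest of (\ref{zero}).
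\vsp
\NI{\bf Proof of Theorem 3.3:} (i) The diffusion coefficient is now a fixed positive continuous function of $(u,X_u)$, locally Lipschitz in $X_u$. So the trend determines the law of $X$. Take $S_0,S_1$ from the preceding proof with $h=h_0$. The volatility is bounded away from zero while $X$ is in the support of $g$, and (\ref{occ}) holds by Lemma 2.1(a). Girsanov's theorem bounds the divergence between the two laws of $X$ by $Cc^2h_0^{2\beta+1}/\ep^2=Cc^2$. For small $c$, it follows as before that any estimator has error at least $ch_0^\beta/2$ with probability at least $1/4$ under one of the two trends.

(ii) Suppose that $(\cL_1\cL_0^jf_2)_u$ vanishes identically for every $j$. Then $u\mapsto f_2(u,Y_u)$ is infinitely differentiable, with $j$-th derivative $(\cL_0^jf_2)_u$. Cauchy's estimates along the analytic flow of $\cL_0$ give $|\cL_0^jf_2|\le C_0^{j+1}j!$ on each compact set, with $C_0$ depending on the set. Almost every path is therefore analytic on $[0,T]$, with non-random derivatives at $0$. This makes $\sigma_2(u,Y_u)$ non-random, contrary to assumption. So $n$ exists.

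Put $\phi=\cL_1\cL_0^nf_2$. By Lemma 4.4, for almost every $t$ we have $\phi_t\ne0$ almost surely. Fix such a $t$. This choice does not depend on $S$ or $\ep$.

The processes $Z^j,A^j$ with $j\le n$ will be seen to be smooth functions of $(u,X_u,Y_u)$. They are thus It\^o processes with continuous coefficients. For such processes the dyadic sums in (\ref{rec}) converge almost surely, uniformly in $u$, since after localization their $L^2$ errors decrease geometrically. The Stratonovich chain rule and induction give, for $0\le j\le n$,
$$Z_u^j=\partial_u^jf_1(u,X_u)+(\cL_0^jf_2)_u,\qquad A_u^j=\partial_x\partial_u^jf_1(u,X_u)+\frac{(\cL_1\cL_0^jf_2)_u}{\ep\sigma_u}.$$
The last fraction vanishes for $j<n$, which is what carries the induction. Hence $A_t^j=O_P(1)$ for $j<n$, while $\ep A^n_t=\phi_t/\sigma_t+O_P(\ep)$. The recursion therefore stops at $n$ with probability tending to one. These statements are uniform in $S\in\Sigma(1,L)$, because $X_t$ is uniformly tight.

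Write $\alpha_u=d\langle\sigma,W\rangle_u/du=\sigma_u(\cL_1f_2+\ep\sigma_u\partial_xf_1)$. Then
$$dX=(S(X)-\ep\alpha/2)du+\ep\sigma\circ dW.$$
In $dZ^n-A^n\circ dX$ the terms containing $\circ\,dW$ cancel, and we are left with
$$Z^{n+1}_u=\partial_u^{n+1}f_1+\cL_0^{n+1}f_2-\frac{\phi_u}{\ep\sigma_u}\Big(S(X_u)-\frac{\ep\alpha_u}2\Big).$$
On the event that the recursion stops at $n$, it follows that
\begin{equation}\label{exact}
\frac{\widetilde S_t-S(X_t)}\ep=-\frac{\phi_t\alpha_t/2+\sigma_t\{\partial_u^{n+1}f_1+S(X_t)\partial_x\partial_u^nf_1+\cL_0^{n+1}f_2\}}{\phi_t+\ep\sigma_t\partial_x\partial_u^nf_1},
\end{equation}
with the derivatives of $f_1$ evaluated at $(t,X_t)$. The right side is $O_P(1)$ uniformly in $S$, and it converges in probability to the second line of (\ref{limit}). By Lemma 2.1(a), $S(X_t)-S(x_t)=\cO(\ep)$. This proves the uniform bound.

Finally, let $S$ be continuously differentiable. The process $U=(X-x)/\ep$ solves
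$$dU_u=k_uU_udu+\sigma_udW_u,\qquad k_u=\int_0^1S'(x_u+r(X_u-x_u))dr.$$
Here $|k_u|\le L$. Moreover $k_u\to S'(x_u)$ and $\int_0^u\sigma dW\to\int_0^u\sigma^0dW$ in probability, uniformly in $u$. By Gronwall's lemma, $U_t$ converges in probability to $\int_0^t\exp(\int_u^tS'(x_s)ds)\sigma^0_udW_u$. So $\ep^{-1}(S(X_t)-S(x_t))=k_tU_t$ converges to the first line of (\ref{limit}). Adding this to (\ref{exact}) gives the stated limit.
\vsp
\NI{\bf References}
\begin{description}
\item Delattre, S. and Ga\"{\i}ffas, S. (2011) Nonparametric regression with martingale increment errors, {\it Stochastic Process. Appl.}, {\bf 121}, 2899--2924.
\item Gubinelli, M. (2004) Controlling rough paths, {\it J. Funct. Anal.}, {\bf 216}, 86--140.
\item Hansen, B.E. (1995) Rethinking the univariate approach to unit root testing: using covariates to increase power, {\it Econometric Theory}, {\bf 11}, 1148--1171.
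\item Ibragimov, I.A. and Has'minskii, R.Z. (1981) {\it Statistical Estimation: Asymptotic Theory}, Springer, New York.
\item Kalnina, I. and Xiu, D. (2017) Nonparametric estimation of the leverage effect: a trade-off between robustness and efficiency, {\it J. Amer. Statist. Assoc.}, {\bf 112}, 384--396.
\item Khlifa, M.B.H., Mishura, Y., Ralchenko, K. and Zili, M. (2016) Drift parameter estimation in stochastic differential equation with multiplicative stochastic volatility, {\it Modern Stochastics: Theory and Applications}, {\bf 3}, 269--285.
\item Kutoyants, Y. (1994) {\it Identification of Dynamical Systems with Small Noise}, Kluwer, Dordrecht.
\item Nagano, T. (1966) Linear differential systems with singularities and an application to transitive Lie algebras, {\it J. Math. Soc. Japan}, {\bf 18}, 398--404.
\item Narasimhan, R. (1966) {\it Introduction to the Theory of Analytic Spaces}, Lecture Notes in Math. {\bf 25}, Springer, Berlin.
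\item Norris, J. (1986) Simplified Malliavin calculus, {\it S\'eminaire de Probabilit\'es XX}, Lecture Notes in Math. {\bf 1204}, 101--130.
\item Prakasa Rao, B.L.S. (2024a) Nonparametric estimation of trend for stochastic differential equations driven by multiplicative stochastic volatility, arXiv:2411.06865.
\item Prakasa Rao, B.L.S. (2024b) Nonparametric estimation of linear multiplier for SDEs driven by generalized stochastic volatility, arXiv:2412.00005.
\item Spokoiny, V.G. (2000) Adaptive drift estimation for nonparametric diffusion model, {\it Ann. Statist.}, {\bf 28}, 815--836.
\item Tsybakov, A.B. (2009) {\it Introduction to Nonparametric Estimation}, Springer, New York.
\item Wang, C.D. and Mykland, P.A. (2014) The estimation of leverage effect with high-frequency data, {\it J. Amer. Statist. Assoc.}, {\bf 109}, 197--215.
\end{description}
\end{document}
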